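# Estimating the Error Range in Nonparametric Regression with Nonregular Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider nonparametric regression with a symmetric error density that has support $[-a,a]$ and extreme value index $\alpha<2$. Let the regression function lie in a given Hölder class with exponent $\beta$, and let the covariate density be bounded and bounded away from zero on a $d$-dimensional cube. We determine the minimax rate for estimating $a$, up to constant factors, for all such $\alpha$, $\beta$ and $d$. The rate is governed by the new index $2\alpha+d/\min(\beta,1)$. If only the order of the error density at the boundary is known, the half-width of the narrowest band containing the data is rate optimal. A second-order condition on the error density improves the rate exactly when the new index is at least 2.

## 1 Introduction

Suppose first that we observe $Y_i=\mu+\varepsilon_i$, $i=1,\dots,n$, where the errors are i.i.d. with a symmetric density $f$ on $[-a,a]$, and $f(a-z)$ is of order $z^{\alpha-1}$ for small $z>0$. Half the empirical range estimates $a$ with rate $n^{-1/\alpha}$. One can do better if $\alpha\ge2$ and $f(a-z)$ is a power of $z$ up to a relative error $O(z^\kappa)$ with $\kappa>0$. The rates are then $(n\log n)^{-1/2}$ for $\alpha=2$ and $n^{-(1+\kappa)/(\alpha+2\kappa)}$ for $\alpha>2$; see Woodroofe (1972) and Hall (1982).

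Now replace $\mu$ by an unknown function of a $d$-dimensional covariate,
$$Y=r(X)+\varepsilon ,$$
with $X$ and $\varepsilon$ independent. Müller and Wefelmeyer (2010) show that a local mid-range estimates $r(x)$ with rate $n^{-\beta/(\alpha\beta+d)}$ if $r$ is Hölder with exponent $\beta\le1$. In the nonregular case $\alpha<2$ this beats local averaging. They also consider the use of a known error range, and they suggest estimating $a$ by local methods, without giving a rate. The parameter $a$ is the noise level of this model, and the support of $(X,Y)$ is the band $r\pm a$. We ask how well it can be estimated.

Let $0<\alpha<2$, let $r$ belong to a given Hölder class with any exponent $\beta>0$, and let $X$ have a density on $[0,1]^d$ that is bounded and bounded away from zero. We allow $\kappa=0$, which means that only the order of $f(a-z)$ is known. Set
$$\gamma=2\alpha+\frac{d}{\beta\wedge1},\qquad m=n^{(\beta\gamma+d)/(\alpha\beta+d)} .$$
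We show in Theorem 3 that the minimax risk for $a$ is of exact order
$$
(1.1)\qquad
\varrho_n=\begin{cases}
m^{-1/\gamma}, & \kappa=0\ \text{ or }\ \gamma<2,\\[2pt]
(m\log n)^{-1/2}, & \kappa>0,\ \gamma=2,\\[2pt]
m^{-(1+\kappa)/(\gamma+2\kappa)}+n^{-(\beta+d/2)/(\alpha\beta+d)}, & \kappa>0,\ \gamma>2 .
\end{cases}
$$
Apart from the last summand, these are the rates for i.i.d. observations, with index $\gamma$ in place of $\alpha$ and sample size $m$ in place of $n$. The rate $\varrho_n$ is always faster than the rate for $r(x)$, and always slower than the rate $n^{-1/\alpha}$ available for known $r$.

There is a change of regime at $\beta=1$. Take $\kappa=0$. For $\beta\le1$ we have $m=n^2$ and $\varrho_n=n^{-2\beta/(2\alpha\beta+d)}$. For $\beta>1$ this formula fails, even if the covariates are known to be uniform. The correct rate is the slower one
$$\varrho_n=n^{-(\beta+d/(2\alpha+d))/(\alpha\beta+d)} .$$

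In Section 2 we show that the narrowest band containing the data attains $m^{-1/\gamma}$. In Section 3 we correct it by a U-statistic and attain the other two rates in (1.1). Section 4 contains the main step, the matching lower bounds. It also treats error densities that are known up to scale. For uniform errors the maximum likelihood estimator of $a$ turns out to miss the optimal rate by a power of $n$.

Earlier work on nonregular regression concentrates on the regression function; see Hall and Van Keilegom (2009), Meister and Reiß (2013) and Jirak, Meister and Reiß (2014). Drees, Neumeyer and Selk (2019) study the empirical distribution of the residuals. The closest result is that of Reiß and Selk (2017). For $\alpha=d=1$ and $\beta\le1$ they estimate integrals of a boundary curve with rate $n^{-(\beta+1/2)/(\beta+1)}$. Since $2a$ is the difference of two such integrals, this corresponds to a special case of the last summand in (1.1). We know of no earlier determination of the minimax rate for $a$.

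The regular counterpart of our problem is estimation of the error variance. The idea of comparing responses with nearby covariates comes from there; see Müller, Schick and Wefelmeyer (2003), Robins, Li, Tchetgen and van der Vaart (2008) and Shen, Gao, Witten and Han (2020). In that problem the case $\beta>1$ is also the difficult one when the covariate density is rough and unknown. Its minimax exponent was identified only recently by Aronow and Lopatto (2026).

## 2 The simplest case

We observe i.i.d. copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. Fix $0<\alpha<2$, $\beta>0$ and $\kappa\ge0$. Set $\ell=\lceil\beta\rceil-1$ and write $|x|$ for the maximum norm. Our assumptions involve fixed positive constants $L$, $g_0\le 1\le g_1$, $c_1<c_2$, $c_3\le1/2$ and $z_0<1/2$. We take $2c_2z_0^\alpha<\alpha$, which leaves room for mass away from the endpoints.

**Assumption G** *The covariate has a density $g$ on $[0,1]^d$ with $g_0\le g\le g_1$.*

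**Assumption R$_\beta$** *The regression function belongs to the class $\Sigma$ of functions on $[0,1]^d$ whose partial derivatives of order $\ell$ are Hölder with exponent $\beta-\ell$ and constant $L$.*

**Assumption F$_{\alpha,\kappa}$** *The error has a symmetric density $f$ vanishing outside $[-a,a]$, where $1/2\le a\le2$. For some $c_f\in[c_1,c_2]$,*
$$\Big|\frac{f(a-z)}{c_fz^{\alpha-1}}-1\Big|\le c_3z^\kappa,\qquad 0<z\le z_0 .$$

Throughout, $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that depend only on the fixed quantities, and $\asymp$ means equality up to such constants.

We estimate $a$ by the half-width of the *narrowest band*,
$$\hat a=\min_{s\in\Sigma}\ \max_{i}|Y_i-s(X_i)| .$$
The minimum is attained because $\Sigma$ is the sum of a compact set and a finite-dimensional space of polynomials. Let $\hat r$ be a measurable minimizer. For $\beta\le1$ we have explicitly $2\hat a=\max_{i,k}(Y_i-Y_k-L|X_i-X_k|^\beta)$. Since $r\in\Sigma$, we always have $0\le\hat a\le a$.

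For the analysis put $b=1/\lceil n^{1/(\alpha\beta+d)}\rceil$ and $\delta=b^\beta$. Then
$$(2.1)\qquad nb^d\delta^\alpha\asymp1,\qquad m\asymp b^{-d}\delta^{-\gamma}\asymp n\delta^{\alpha-\gamma}.$$
Divide $[0,1]^d$ into *blocks* of side $b$. Divide each block into *cells* of side $b/K$, where $K=\max(1,4d\ell^2)$. For $0<\tau\le\delta$, also divide each block into *$\tau$-boxes* of side $b/\lceil(\delta/\tau)^{1/(\beta\wedge1)}\rceil$. A $\tau$-box has volume of order $b^d(\tau/\delta)^{\gamma-2\alpha}$.

**A deterministic bound.** The following argument is related to Theorem 3.1 of Jirak, Meister and Reiß (2014). Let $\Delta$ be the difference of two functions in $\Sigma$, and let $A\ge1$. Suppose that each cell of some block contains a point with $\Delta\le A\delta$ and a point with $\Delta\ge-A\delta$. We claim that on this block
$$(2.2)\qquad |\Delta(x)|\le C_0A\delta,\qquad |\Delta(x)-\Delta(x')|\le C_0A\tau\quad\text{for $x,x'$ in the same $\tau$-box},$$
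where $C_0$ depends only on $\beta$, $L$ and $d$.

To see this, let $p$ be the Taylor polynomial of $\Delta$ of degree $\ell$ at the center of the block, and let $\|p\|$ be its supremum norm on the block. Then $|\Delta-p|\le C\delta$. By Markov's inequality for polynomials, the first partial derivatives of $p$ are bounded by $2\ell^2\|p\|/b$. Hence $p$ varies by at most $\|p\|/2$ on a cell, and $\|p\|\le(A+C)\delta+\|p\|/2$. This gives the first inequality.

For $\beta\le1$ the second inequality follows from the Hölder condition. For $\beta>1$ we have $|\nabla\Delta-\nabla p|\le C\delta/b$, and therefore $|\nabla\Delta|\le CA\delta/b$. Since a $\tau$-box then has side at most $b\tau/\delta$, the second inequality follows again.

**Rich blocks and close pairs.** Call a block *rich* if each of its cells contains an observation with $\varepsilon_i\ge a-\delta$ and an observation with $\varepsilon_k\le-a+\delta$. For $\Delta=\hat r-r$ we have $|\varepsilon_i-\Delta(X_i)|\le\hat a\le a$ for all $i$. Hence (2.2) holds with $A=1$ on every rich block.

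Call a block *good* if it is rich and one of its $\tau$-boxes contains observations with $\varepsilon_i\ge a-\tau$ and $\varepsilon_k\le-a+\tau$. If there is a good block, then
$$(2.3)\qquad 2\hat a\ge\varepsilon_i-\varepsilon_k-\Delta(X_i)+\Delta(X_k)\ge2a-(2+C_0)\tau .$$

Replace the sample for a moment by the union of two independent Poisson samples, each of mean size $n/4$. The blocks are then independent. By (2.1), the first sample makes a given block rich with probability at least $c$. The second sample puts the two required observations into a given $\tau$-box with probability at least $c(\tau/\delta)^{2\gamma-2\alpha}$. A block has at least $(\tau/\delta)^{2\alpha-\gamma}$ boxes, so it is good with probability at least $c(\tau/\delta)^\gamma$.

There are $b^{-d}$ blocks. Hence there is no good block with probability at most $\exp(-cm\tau^\gamma)$. By Chernoff's inequality, fewer than $cb^{-d}$ blocks are rich with probability at most $\exp(-cb^{-d})$. Both events become less likely when observations are added, and the total Poisson sample size is at most $n$ with probability at least $1/2$. For the original sample we therefore lose at most a factor 2. In particular,
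$$(2.4)\qquad P(\text{fewer than $cb^{-d}$ blocks are rich})\le2\exp(-cb^{-d}).$$
Together with (2.3) we obtain the first inequality below. The second follows by integration, because $m\delta^\gamma$ grows like a power of $n$.

**Theorem 1** *Under Assumptions G, R$_\beta$ and F$_{\alpha,\kappa}$,*
$$P(a-\hat a>\tau)\le2\exp(-cm\tau^\gamma),\quad0<\tau\le\delta,\qquad\text{and}\qquad E|\hat a-a|\le Cm^{-1/\gamma}.$$

The estimator does not depend on $\alpha$, $\kappa$ or $g$.

## 3 Extensions

For $\kappa>0$ we can use many close pairs instead of one. Split the sample into two halves. From the first half compute $\hat a$ and $\hat r$, and set $\Delta=\hat r-r$ and $\hat\varepsilon_i=Y_i-\hat r(X_i)$. The bounds of Section 2 hold for this half with the same blocks.

Let $\mathcal S$ be a finite set of numbers of the form $2^{-l}\delta$, $l\ge0$, with smallest element $\tau_-$ and largest element $\tau_+$. By Theorem 1 and (2.4), outside an event of probability $4\exp(-cm\tau_-^\gamma)$ we have
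$$(3.1)\qquad 0\le a-\hat a\le\tau_-\quad\text{and at least $cb^{-d}$ rich blocks}.$$
We condition on a first half that fulfills (3.1).

**Matching covariates.** We cannot observe which blocks are rich. Call a block *certified* if each of its cells contains first-half residuals $\hat\varepsilon_i\ge\hat a-(C_0+1)\delta$ and $\hat\varepsilon_k\le-\hat a+(C_0+1)\delta$. By (2.2), rich blocks are certified. Conversely, since $|\varepsilon_i|\le a\le\hat a+\delta$, relation (2.2) holds with $A=C_0+2$ on every certified block.

Fix $\tau\in\mathcal S$. For distinct indices $i,k$ of the second half, write $i\sim k$ if $X_i$ and $X_k$ lie in the same $\tau$-box of a certified block. By (3.1), this has probability of order $b^d(\tau/\delta)^{\gamma-2\alpha}$. For $i\sim k$ set
$$w_{ik}=\frac{2\hat a-\hat\varepsilon_i+\hat\varepsilon_k}{\tau}=t_{ik}+\frac{\zeta_{ik}}{\tau},$$
where
$$t_{ik}=\frac{2(\hat a-a)+\Delta(X_i)-\Delta(X_k)}{\tau},\qquad \zeta_{ik}=(a-\varepsilon_i)+(a+\varepsilon_k)\ge0 .$$
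We have $|t_{ik}|\le R$ with $R=2+C_0(C_0+2)$. By Assumption F$_{\alpha,\kappa}$, the density of $\zeta_{ik}$ at $z\le z_0$ is $c_f'z^{2\alpha-1}(1+O(z^\kappa))$, where $c_f'=c_f^2\,\Gamma(\alpha)^2/\Gamma(2\alpha)$.

**Removing the bias.** For $q=0,1$ choose a smooth function $\Phi_q$ that equals $t^q$ on $[-R,R]$ and vanishes on $[R+1,\infty)$. Introduce the fractional derivative
$$\psi_q(w)=\frac1{\Gamma(2\alpha)\Gamma(4-2\alpha)}\int_w^\infty(s-w)^{3-2\alpha}\,\Phi_q^{(4)}(s)\,ds .$$
It is bounded on $[-R,\infty)$ and vanishes on $[R+1,\infty)$. The beta integral and Taylor's formula give
$$\int_t^\infty\psi_q(w)(w-t)^{2\alpha-1}dw=\frac16\int_t^\infty(s-t)^3\,\Phi_q^{(4)}(s)\,ds=\Phi_q(t).$$
Hence, for $i\sim k$,
$$E(\psi_q(w_{ik})\mid X_i,X_k)=c_f'\tau^{2\alpha}\big(t_{ik}^q+O(\tau^\kappa)\big).$$

Let $T_q(\tau)$ be the sum of $\psi_q(w_{ik})$ over all ordered pairs with $i\sim k$. The contributions of $\Delta(X_i)-\Delta(X_k)$ to its expectation cancel by antisymmetry. Therefore
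$$(3.2)\qquad E[T_0(\tau)]=\mu_\tau\big(1+O(\tau^\kappa)\big),\qquad E[T_1(\tau)]=\mu_\tau\Big(\frac{2(\hat a-a)}\tau+O(\tau^\kappa)\Big),$$
where $\mu_\tau\asymp n^2b^d(\tau/\delta)^{\gamma-2\alpha}\tau^{2\alpha}\asymp m\tau^\gamma$.

A summand of $T_q(\tau)$ is bounded and vanishes unless $i\sim k$ and $\zeta_{ik}\le(2R+1)\tau$. This event has probability at most $Cm\tau^\gamma/n^2$. Summands with disjoint indices are independent. If two summands share exactly one index and are both nonzero, then the third observation lies in the same block and has an error within $C\delta$ of $\pm a$. This costs a further factor $Cb^d\delta^\alpha\le C/n$. It follows that
$$(3.3)\qquad |\operatorname{Cov}(T_q(\tau),T_{q'}(\tau'))|\le Cm(\tau\wedge\tau')^\gamma .$$

**The corrected estimator.** Set
$$S_1=\sum_{\tau\in\mathcal S}\frac{T_1(\tau)}{\tau},\qquad S_0=\sum_{\tau\in\mathcal S}\frac{T_0(\tau)}{\tau^2},\qquad J=\sum_{\tau\in\mathcal S}\frac{\mu_\tau}{\tau^2}\asymp m\sum_{\tau\in\mathcal S}\tau^{\gamma-2}.$$
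Define $\hat a_*=\hat a-S_1/(2S_0)$, where the ratio is truncated to $[-\tau_-,\tau_-]$ and is taken to be zero if $S_0=0$.

By (3.1)–(3.3), the variable $S_1-2(\hat a-a)S_0$ has mean $O(J\tau_+^{1+\kappa})$ and variance at most
$$Cm\sum_{\tau\le\tau'}\frac{\tau^\gamma}{\tau\tau'}\le CJ .$$
Similarly, $S_0$ has mean $J(1+o(1))$ and variance at most $CJ/\tau_-^2$. Hence $P(S_0<J/2)\le CJ^{-1/2}/\tau_-$. On the event $S_0<J/2$ we use $|\hat a_*-a|\le2\tau_-$. Otherwise we use $|\hat a_*-a|\le|S_1-2(\hat a-a)S_0|/J$. Removing the conditioning, we find
$$(3.4)\qquad E|\hat a_*-a|\le C\big(J^{-1/2}+\tau_+^{1+\kappa}+\exp(-cm\tau_-^\gamma)\big).$$

For $\gamma>2$ let $\mathcal S$ consist of a single scale $\tau\asymp\delta\wedge m^{-1/(\gamma+2\kappa)}$, and note that
$$(3.5)\qquad (m\delta^{\gamma-2})^{-1/2}\asymp n^{-(\beta+d/2)/(\alpha\beta+d)} .$$
For $\gamma=2$ let $\mathcal S$ consist of all scales between $m^{-1/2}n^\epsilon$ and $m^{-1/2}n^{2\epsilon}$. Here $\epsilon>0$ is so small that $m^{-1/2}n^{2\epsilon}\le\delta$ and $\tau_+^{1+\kappa}\le m^{-1/2}n^{-\epsilon}$. Then $J\asymp m\log n$. In both cases $m\tau_-^\gamma$ grows like a power of $n$, and (3.4) gives the following result.

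**Theorem 2** *Let Assumptions G, R$_\beta$ and F$_{\alpha,\kappa}$ hold with $\kappa>0$ and $\gamma\ge2$. Then $E|\hat a_*-a|\le C\varrho_n$, with $\varrho_n$ as in (1.1).*

## 4 Lower bounds in semiparametric and parametric models

Let the covariates be uniform. We compare two error densities with endpoints $1$ and $1-\rho$, using the same prior for the regression function under both. Here $n^{-C}\le\rho\le\delta/2$.

The idea is that an error $\varepsilon_i$ is visible only to the precision with which the other observations determine $r(X_i)$. This precision is usually $\delta$, and it is better than $\tau$ with probability at most of order $(\tau/\delta)^{\gamma-\alpha}$. We make this rigorous by integration by parts in the prior. Such representations of score functions are familiar from Malliavin calculus; see Gobet (2001). We also match moments, as in Lepski, Nemirovski and Spokoiny (1999).

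**Two pairs of error densities.** Let $f_0$ be a symmetric density on $(-1,1)$ that is positive and infinitely differentiable there and equals $c_0(1-|y|)^{\alpha-1}$ for $1-|y|\le z_1$. We can choose $c_1<c_0<c_2$ and $z_1>z_0$. Write $z=1-|y|$. Fix an integer $M>\gamma$ and a smooth function $\Omega$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$.

In *Case I* we rescale: $f_1(y)=f_0(y/(1-\rho))/(1-\rho)$.

In *Case II* we take $2\rho\le t\le\delta$ with $\rho\le\epsilon t^{1+\kappa}$ for a small $\epsilon>0$. We set $f_1(y)=f_0(y)+H'(z)$, where
$$H(z)=\frac{c_0}\alpha\,\Omega(z/t)\big((z-\rho)_+^\alpha-z_+^\alpha\big)-\sum_{q=0}^{M-2}\eta_qB_q(z/t).$$
The $B_q$ are fixed smooth functions with support in $[1,2]$ and $\int s^{q'}B_q(s)\,ds=\mathbf 1(q=q')$ for $q,q'\le M-2$. The $\eta_q$ are chosen so that the moments of $H$ of orders $0,\dots,M-2$ vanish. Then $\eta_q=O(\rho t^{\alpha-1})$, and $H^{(q)}=O(\rho t^{\alpha-1-q})$ on $[t,2t]$. Hence $f_1(y)=c_0(z-\rho)_+^{\alpha-1}$ for $z\le t$. For $t\le z\le z_1$ the same formula holds up to a relative error $O(\rho/t)=O(\epsilon(z-\rho)^\kappa)$.

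For small $\epsilon$, all these densities fulfill Assumption F$_{\alpha,\kappa}$. The constants below do not depend on $\epsilon$. With $a_0=1$ and $a_1=1-\rho$ we have, for $\iota=0,1$ and $|y|<a_\iota$,
$$(4.1)\qquad f_\iota(y)\asymp(a_\iota-|y|)^{\alpha-1},\qquad|f_\iota^{(q)}(y)|\le C(a_\iota-|y|)^{\alpha-1-q},\quad q\le M.$$
In both cases the difference $\chi=F_1-F_0$ of the distribution functions satisfies
$$(4.2)\qquad|\chi(y)|\le C\rho z^{\alpha-1}\quad(z>0),\qquad|\chi'(y)|\le C\rho z^{\alpha-2}\quad(z\ge2\rho).$$

**The difference at resolution $\tau$.** Let $\mathcal T$ be the set of numbers $2^{-l}\delta\ge\rho$, $l\ge0$. For each $\tau\in\mathcal T$ we choose $q=q(\tau)\in\{1,M\}$ and a decomposition
$$f_1-f_0=u_\tau+v_\tau^{(q)},\qquad\text{with cost}\qquad I(\tau)=\int_{-1}^1\frac{u_\tau^2+\tau^{-2q}v_\tau^2}{f_0+f_1}.$$

For the smallest $\tau$, which lies in $[\rho,2\rho)$, take $v_\tau=0$. Bound the integrand by $f_0+f_1$ for $z<2\rho$, and use (4.2) elsewhere. This gives $I(\tau)\le C\rho^\alpha$.

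For the other $\tau$ take $q=1$ and $v_\tau(y)=\chi(y)\Omega(z/\tau)$. Then $|u_\tau|\le C\rho z^{\alpha-2}\mathbf 1(z\ge\tau)$. Since $\alpha<2$, we obtain for all $\tau\in\mathcal T$
$$(4.3)\qquad I(\tau)\le C\rho^2\tau^{\alpha-2}.$$

In Case II we make a different choice for $\tau\ge t$. We take $q=M$ and $u_\tau=0$, and we let $v_\tau$ be the $(M-1)$-fold primitive of $\chi$. Because the moments of $H$ vanish, $|v_\tau|\le C\rho z^{\alpha+M-2}\mathbf 1(0<z\le2t)$. Thus
$$(4.4)\qquad I(\tau)\le C\rho^2t^{\alpha-2}(t/\tau)^{2M},\qquad\tau\ge t.$$

For all these choices, $u_\tau$ and $v_\tau$ vanish outside $[-1,1]$, and $\int u_\tau=0$. Moreover, $v_\tau$ and $u_\tau-u_\delta$ vanish for $z>2\delta$.

**Labels.** Let $f_\theta=(1-\theta)f_0+\theta f_1$ for $0<\theta<1$. We write $f_\theta$ as a mixture of smooth densities. Take a smooth $\omega\ge0$ that is positive exactly on $(1/2,2)$, with $\sum_{j\in\mathbb Z}\omega(2^js)=1$ for $s>0$ and $(\omega^{(q)})^2\le C\omega$ for $q\le M$. One obtains it from the $2M$-th power of a bump function by dividing by the sum of the dyadic dilations of that power.

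An error with density $f_\theta$ is generated by drawing $\iota\in\{0,1\}$ and then $\varepsilon$ from $f_\iota$. Given these, draw $j\ge0$ with probability $\omega(2^j(1-\varepsilon^2/a_\iota^2))$. Call $(\iota,j)$ the *label* of the error, and put $\sigma=2^{-j}$. By (4.1), the probability of $j$ given $\iota$ is of order $2^{-j\alpha}$. Together with Leibniz' rule this shows that $\sigma$ and the conditional density $\phi$ of $\varepsilon$ given its label fulfill
$$(4.5)\qquad P(\sigma\le s)\le Cs^\alpha,\qquad\int\frac{(\phi^{(q)})^2}{\phi}\le C\sigma^{-2q},\quad q\le M,$$
uniformly in $\theta$.

**The prior.** Let $W$ be smooth with $0\le W\le1$, equal to 1 on $[-1/2,1/2]^d$, and zero outside $[-1,1]^d$. For $\beta<1$ let the $h_\nu$ be the functions
$$(2^{-l}b)^\beta\,W(2^lx/b-w),\qquad0\le l\le n,\ w\in\mathbb Z^d .$$
For $\beta\ge1$ let them be the functions
$$\delta\,p(x/b-w)\,W(x/b-w),\qquad w\in\mathbb Z^d,$$
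where $p$ runs through the monomials of degree at most $D=\lceil d/\alpha\rceil+2$. We keep only the finitely many functions whose support meets the unit cube.

Set $r_\xi=c_4\sum_\nu\xi_\nu h_\nu$, where the $\xi_\nu$ are independent with density $\pi$ proportional to $(1-s^2)_+^{2M}$. For small $c_4$ we have $r_\xi\in\Sigma$. This holds because the supports at each scale have bounded overlap and, for $\beta<1$, because
$$\sum_l(2^{-l}b)^\beta\min(1,2^l|x-x'|/b)\le C|x-x'|^\beta .$$
Let $P_\theta$ be the law of the sample under this prior and the error density $f_\theta$, and let $p_\theta$ be its density.

**How well the other observations determine $r(X_i)$.** Consider the coefficient vectors $e$ such that $r_e(X_i)=\delta$, and such that $e_\nu=0$ unless $X_i$ lies in the support of $h_\nu$. For these, $r_e$ vanishes at distances greater than $2b$ from $X_i$. Define
$$\Lambda_i^2=\min_e\Big\{\sum_\nu e_\nu^2+\sum_{k\ne i}\frac{r_e(X_k)^2}{\sigma_k^2}\Big\}.$$
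Let $N_i$ be the number of $k\ne i$ with $|X_k-X_i|\le4b$ and $\sigma_k<8\delta$. We show that
$$(4.6)\qquad E[2^{N_i}]\le C,\qquad E[2^{N_i}\mathbf 1(\Lambda_i>T)]\le CT^{\alpha-\gamma},\quad1\le T\le\delta/\rho .$$

Condition on $X_i$. Then $2^{N_i}$ is a product of $n-1$ i.i.d. factors with values 1 or 2. By (2.1) and (4.5), their mean is at most $1+C/n$. This gives the first inequality.

For the second, it suffices to bound $P(\Lambda_i>T)$ under the law with density proportional to $2^{N_i}$, and we use this law until (4.6) is proved. Under it, the other covariates with their labels are still i.i.d., and the distribution of each is at most twice the original one. Put $U_k=|X_k-X_i|/b$ and $V_k=\sigma_k/\delta$. For all $s,\eta>0$,
$$(4.7)\qquad nP(U_k\in ds,\ V_k\le\eta)\le C\eta^\alpha s^{d-1}ds .$$
Since $\alpha<2$, integration yields
$$(4.8)\qquad nE[\mathbf 1(U_k\le s)\min(1,\eta^2/V_k^2)]\le C\eta^\alpha s^d .$$
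We may assume that $T$ exceeds a large constant.

Suppose $\beta<1$. Take the largest $l$ with $2^{l\beta}/c_4\le T/2$; then $l\le n$. Use a single function $h_\nu$ of level $l$ whose factor $W$ equals 1 at $X_i$. This gives
$$\Lambda_i^2\le T^2/4+\sum_{k\ne i}\mathbf 1(U_k\le2^{1-l})V_k^{-2}.$$
Markov's inequality and (4.8) with $\eta=2/T$ imply $P(\Lambda_i>T)\le C2^{-ld}T^{-\alpha}\le CT^{-\alpha-d/\beta}$. This is (4.6).

Suppose $\beta\ge1$. Narrow bumps are no longer sufficient, and we instead choose $r_e$ to vanish at the most precise observations. For a set $\mathcal K$ of indices different from $i$, define
$$\lambda_j(\mathcal K)^2=\inf_p\Big\{\sup_{[-2,2]^d}p^2+\sum_{k\in\mathcal K,\ U_k\le2}\frac{p((X_k-X_i)/b)^2}{V_k^2}\Big\},$$
where the infimum extends over the polynomials of degree at most $j$ with $p(0)=1$. This quantity increases with $\mathcal K$ and decreases with $j$. Write $\lambda_j$ for its value at the set of all $k\ne i$. The choice
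$$r_e(x)=\delta\,p((x-X_i)/b)\,W(x/b-w),$$
with $w$ the lattice point nearest to $X_i/b$, shows that $\Lambda_i\le C\lambda_D$.

If $0<U_k\le2$, there is an affine function that equals 1 at the origin, vanishes at $(X_k-X_i)/b$, and is bounded by $4/U_k$ on $[-2,2]^d$. Multiplying by it, we get
$$(4.9)\qquad\lambda_{j+1}(\mathcal K)\le4\lambda_j(\mathcal K\setminus\{k\})/U_k .$$

Let $\eta=(2+2d/\alpha)^{1/2}/T$. If $\lambda_{j+1}>T$, then $\lambda_0>T$. Hence either some $k$ has $U_k\le2$ and $V_k\le\eta$, or
$$\sum_{k\ne i}\mathbf 1(U_k\le2)\min(1,\eta^2/V_k^2)>1+d/\alpha .$$
The summands are independent with values in $[0,1]$. By Chernoff's inequality and (4.8), the second event has probability at most $(C\eta^\alpha)^{1+d/\alpha}\le CT^{-\alpha-d}$. On the first event we apply (4.9) to that $k$. Its numerator is independent of $(U_k,V_k)$ and is at most $4\lambda_j$. Summing over $k$ and using (4.7), we obtain for $G_j(T)=P(\lambda_j>T)$ the recursion
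$$G_{j+1}(T)\le CT^{-\alpha-d}+CT^{-\alpha}\int_0^2G_j(Ts/4)\,s^{d-1}ds .$$

Suppose $G_j(T)\le C\min(1,T^{-\vartheta})$. The recursion then gives the same bound for $G_{j+1}$, with exponent $\vartheta+\alpha$ if $\vartheta<d$, and with exponent $d+\alpha$ if $\vartheta>d$. Start from $\vartheta=0$ for $j=0$, and replace the exponent $d$ by $d-\alpha/2$ if it occurs. After at most $D$ steps the exponent is $d+\alpha=\gamma-\alpha$. This proves (4.6).

**Integration by parts.** Write $\pi(\xi)=\prod_\nu\pi(\xi_\nu)$. We have
$$\partial_\theta p_\theta=\sum_{i=1}^n\int(f_1-f_0)(y_i-r_\xi(x_i))\ \pi(\xi)\prod_{k\ne i}f_\theta(y_k-r_\xi(x_k))\,d\xi .$$
In the $i$-th term, expand each $f_\theta$ as a mixture over its labels. For fixed labels put
$$Q_i(\xi)=\pi(\xi)\prod_{k\ne i}\phi_k(y_k-r_\xi(x_k)).$$
This function has compact support and $M$ continuous derivatives, which vanish wherever $Q_i$ does.

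Let $\mathcal G_i$ be generated by all covariates and by the labels with $k\ne i$. Let $\tau_i$ be the largest $\tau\in\mathcal T$ with $\Lambda_i\le\delta/\tau$. If there is none, let $\tau_i$ be the smallest element of $\mathcal T$, for which $v_{\tau_i}=0$. Let $e$ be the minimizer in $\Lambda_i$, and let $q=q(\tau_i)$. These quantities and $N_i$ are $\mathcal G_i$-measurable.

Since $r_e(x_i)=\delta$, integrating by parts $q$ times in the direction $e$ gives
$$\int v_{\tau_i}^{(q)}(y_i-r_\xi(x_i))\,Q_i\,d\xi=\delta^{-q}\int v_{\tau_i}(y_i-r_\xi(x_i))\,\partial_e^qQ_i\,d\xi .$$
Hence $\partial_\theta p_\theta$ equals $p_\theta$ times the conditional expectation, given the sample, of $\sum_iZ_i$, where
$$Z_i=\frac{u_{\tau_i}(\varepsilon_i)}{f_\theta(\varepsilon_i)}+\frac{v_{\tau_i}(\varepsilon_i)}{f_\theta(\varepsilon_i)}\cdot\frac{\partial_e^qQ_i}{\delta^qQ_i}.$$
The required integrability follows from the bounds below. In particular,
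$$(4.10)\qquad\int|\partial_\theta p_\theta|\le\Big(E_\theta\Big[\Big(\sum_iZ_i\Big)^2\Big]\Big)^{1/2}.$$

Given $\mathcal G_i$, the $\xi_\nu$ and all errors are independent, and $\varepsilon_i$ has density $f_\theta$. By Leibniz' rule, $\partial_e^qQ_i/Q_i$ is a sum, with bounded coefficients, of products of factors
$$e_\nu^{\,j}\,\frac{\pi^{(j)}}{\pi}(\xi_\nu)\qquad\text{and}\qquad(-r_e(X_k))^j\,\frac{\phi_k^{(j)}}{\phi_k}(\varepsilon_k).$$
The factors in a product involve distinct variables, and their orders $j\ge1$ add up to $q$. They are centered. By (4.5), their second moments are at most $Ce_\nu^{2j}$ and $C(r_e(X_k)/\sigma_k)^{2j}$, respectively. Products that involve different sets of variables are orthogonal, and each set occurs a bounded number of times. It follows that $\partial_e^qQ_i/Q_i$ has conditional mean zero and conditional second moment at most $C\Lambda_i^{2q}$. With $\bar\theta=\min(\theta,1-\theta)$ we conclude that
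$$(4.11)\qquad E_\theta(Z_i\mid\mathcal G_i)=0,\qquad E_\theta(Z_i^2\mid\mathcal G_i)\le CI(\tau_i)/\bar\theta .$$

Write $Z_i=Z_i^0+Z_i'$ with $Z_i^0=u_\delta(\varepsilon_i)/f_\theta(\varepsilon_i)$. The $Z_i^0$ are i.i.d. and centered, so their sum has second moment at most $nI(\delta)/\bar\theta$.

Given the covariates, $Z_i'$ and $Z_k'$ are centered, and they are independent if $|X_i-X_k|>4b$. Furthermore, $Z_k'\ne0$ implies $1-|\varepsilon_k|\le2\delta$, and hence $\sigma_k<8\delta$. For the remaining pairs we can therefore use
$$2|Z_i'Z_k'|\le Z_i'^2\,\mathbf 1(\sigma_k<8\delta)+Z_k'^2\,\mathbf 1(\sigma_i<8\delta).$$
With (4.11) this gives
$$E_\theta\Big[\Big(\sum_iZ_i'\Big)^2\Big]\le\sum_iE_\theta[(1+N_i)Z_i'^2]\le\frac{C}{\bar\theta}\sum_iE_\theta\big[2^{N_i}(I(\tau_i)+I(\delta))\big].$$

If $\tau_i=\tau<\delta$, then $\Lambda_i>\delta/(2\tau)$. By (4.6), $E_\theta[2^{N_i}\mathbf 1(\tau_i=\tau)]\le C(\tau/\delta)^{\gamma-\alpha}$ for all $\tau\in\mathcal T$. Insert these bounds into (4.10) and use $n\delta^{\alpha-\gamma}\asymp m$. Since $\bar\theta^{-1/2}$ is integrable over $(0,1)$, we arrive at
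$$(4.12)\qquad\Big(\int|p_1-p_0|\Big)^2\le Cm\sum_{\tau\in\mathcal T}\tau^{\gamma-\alpha}I(\tau).$$

**Choice of $\rho$.** If the right side of (4.12) is at most 1, the two Bayes risks of any estimator add up to at least $\rho\int\min(p_0,p_1)\ge\rho/2$. The minimax risk is then at least $\rho/4$.

In Case I, (4.3) bounds the right side by $Cm\rho^2\sum_{\tau\in\mathcal T}\tau^{\gamma-2}$. This is at most 1 if $\rho$ is a small multiple of
$$(4.13)\qquad m^{-1/\gamma}\quad(\gamma<2),\qquad(m\log n)^{-1/2}\quad(\gamma=2),\qquad n^{-(\beta+d/2)/(\alpha\beta+d)}\quad(\gamma>2),$$
where we have used (3.5) for the last rate.

In Case II take $t=m^{-1/(\gamma+2\kappa)}$ and $\rho=\epsilon t^{1+\kappa}$, provided that $t\le\delta$. This always holds for $\kappa=0$. By (4.3), (4.4) and $M>\gamma$, the right side of (4.12) is at most
$$Cm\rho^2\Big(t^{\gamma-2}+\sum_{\tau\in\mathcal T,\ \tau<t}\tau^{\gamma-2}\Big).$$
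This is at most $C\epsilon^2$ for $\gamma>2$, and at most $C\epsilon^2\log(1/\epsilon)$ for $\gamma=2$ and $\kappa=0$. In these cases we obtain the lower bound $c\,m^{-(1+\kappa)/(\gamma+2\kappa)}$.

It remains to consider $\gamma>2$ and $t>\delta$. Then $t^{1+\kappa}=(mt^{\gamma-2})^{-1/2}\le(m\delta^{\gamma-2})^{-1/2}$, so the same lower bound follows from Case I. All cases of (1.1) are now covered. Combining them with Theorems 1 and 2 gives our main result.

**Theorem 3** *Let $0<\alpha<2$, $\beta>0$, $\kappa\ge0$ and $d\ge1$, and let $\varrho_n$ be defined by (1.1). For all sufficiently large $n$,*
$$c\varrho_n\le\inf_{\tilde a}\ \sup_{g,r,f}\ E|\tilde a-a|\le C\varrho_n ,$$
*where the infimum extends over all estimators, and the supremum over all $g$, $r$ and $f$ that fulfill Assumptions G, R$_\beta$ and F$_{\alpha,\kappa}$. The lower bound remains valid if the covariates are known to be uniform.*

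**Error density known up to scale.** Case I uses only the scale family of $f_0$. With suitable constants, this family fulfills Assumption F$_{\alpha,\kappa}$ for every $\kappa$. For $\kappa=d/(2\beta)$ we have $m^{-1/(\gamma+2\kappa)}\asymp\delta$, and $\varrho_n$ is of the order (4.13). This settles the parametric error model.

**Theorem 4** *Let $0<\alpha<2$. Let $f_0$ be a known symmetric density on $(-1,1)$ that is positive and infinitely differentiable there, and proportional to $(1-|y|)^{\alpha-1}$ near $\pm1$. Suppose the error density is $f_0(y/a)/a$ with $1/2\le a\le2$. Under Assumptions G and R$_\beta$, the minimax risk for $a$ is of the order (4.13).*

Compared with $\kappa=0$, knowing the shape of the error density thus gains a power of $n$ if $\gamma>2$, a factor $(\log n)^{1/2}$ if $\gamma=2$, and nothing in rate if $\gamma<2$. Table 1 lists some examples.

*Table 1: Exponents $\vartheta$ in the rates $n^{-\vartheta}$ for $d=1$*

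| $\alpha$ | $\beta$ | $r(x)$ | $a$, with $\kappa=0$ | $a$, with known shape | $a$, with known $r$ |
|---|---|---|---|---|---|
| 1/4 | 1 | 4/5 | 4/3 | 4/3 | 4 |
| 1/2 | 1/2 | 2/5 | 2/3 | 4/5 | 2 |
| 1 | 1 | 1/2 | 2/3 | 3/4 | 1 |
| 1 | 2 | 2/3 | 7/9 | 5/6 | 1 |

**Maximum likelihood.** For uniform errors we have $\alpha=1$ and $\gamma\ge3$, and the estimator $\hat a$ of Section 2 is the maximum likelihood estimator. Apply Case II with uniform $f_0$ and $\kappa=0$, so that $\rho=\epsilon m^{-1/\gamma}$. Under $P_1$ we have $\hat a\le1-\rho$ almost surely. Hence this event has probability at least $1/2$ under $P_0$, where $a=1$. The maximal risk of $\hat a$ under uniform errors is therefore of exact order $m^{-1/\gamma}$. By Theorem 4, this is slower than the minimax rate by a power of $n$.

**Unknown exponents.** Both estimators use $\beta$ and $L$, and $\hat a_*$ also uses $\alpha$ and $\kappa$. We have not treated adaptation to these quantities, nor errors with $\alpha\ge2$.
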